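\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\io}{\mathrm{io}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Pdim}{Pdim}

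\title{Zero--One Laws and Sharp Phase Transitions\\ in Rate Distortion Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal compression rate $s^*$ of a signal class is the supremum of all $s$ for which
$R$ bits give a worst-case error $O(R^{-s})$. Grohs, Klotz and Voigtlaender found, on Besov
and Sobolev balls, a probability measure under which every codec almost surely fails to beat
this exponent. Matt, Riegler and Voigtlaender extended this phase transition to compact convex
classes whose entropy exponent exists as a limit. We determine exactly which analytic classes
with $0<s^*<\infty$ have a phase transition: those that are not countable unions of classes
with a larger rate. This follows from a zero--one law. Either one codec meets a given
compression target on every signal, or there is one measure under which every codec misses it
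almost surely. The law resolves leading constants and lower-order terms, down to a logarithmic
number of bits, and this resolution is optimal.

We then locate the transition at the critical exponent itself. On the unit ball of
$B^\tau_{p,\infty}$, a generic measure has its transition exactly at the minimax constant.
On the unit ball of $W^{k,p}$, $1\le p\le\infty$, some measure forces an error of order
$\lambda(R)R^{-k/d}$ at all large code-lengths if and only if $\sum_R\lambda(R)^2/R<\infty$.
This lower bound also holds for approximation schemes with real parameters, and hence applies
to ReLU networks without quantization.
\end{abstract}

\noindent\textbf{Keywords:} Rate distortion theory, Phase transition, Critical measures,
Besov spaces, Sobolev spaces, Neural network approximation.

\smallskip
\noindent\textbf{MSC (2020) classification:} 41A46, 28C20, 28A78, 68P30.

\section{Introduction}

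Let $\cS$ be a \emph{signal class}, by which we mean a nonempty totally bounded subset of a
metric space $(X,\rho)$. A pointwise lower bound for compression says that each coding scheme
performs badly on some signal, which may depend on the scheme. A phase transition in the sense
of \cite{GKV} appears to say much more: a single probability measure makes almost every signal
bad, whichever scheme is used. We show that the two statements are equivalent. No linear
structure is needed, and ``bad'' may be specified far more precisely than by an exponent.

\subsection{A primer on rate distortion theory}

A \emph{codec} $\cC=((E_R,D_R))_{R\in\N}$ consists of maps $E_R:\cS\to\{0,1\}^R$ and
$D_R:\{0,1\}^R\to X$. Its error on $x\in\cS$ is
\[
  \cE_R(x):=\rho\bigl(x,D_R(E_R(x))\bigr).
\]
For $A\subset\cS$, let $\delta_R(A)$ be the infimum of all $\eps>0$ such that $2^R$ closed
balls of radius $\eps$ cover $A$. This is the infimum of $\sup_{x\in A}\cE_R(x)$ over all
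codecs. The \emph{optimal compression rate} of $A$ is
\[
  s^*(A):=\sup\{s\ge0:\delta_R(A)=O(R^{-s})\},\qquad\text{and we write } s^*:=s^*(\cS).
\]

The next two notions come from \cite{GKV}. A Borel probability measure $\PP$ on $\cS$
\emph{exhibits a phase transition} if $\{x:\cE_R(x)=O(R^{-s})\}$ is a null set for every codec
and every $s>s^*$. (For $s<s^*$, a suitable codec makes this set all of $\cS$.) The measure is
\emph{critical} if for every $s>s^*$ there are $c,\eps_0>0$ with
\[
  \PP(\cB(y,\eps))\le 2^{-c\,\eps^{-1/s}}\qquad\forall\,y\in X,\ \eps\in(0,\eps_0).
\]
Critical measures exhibit a phase transition.

The main result of \cite{GKV} provides critical measures on the Besov and Sobolev balls that
are relatively compact in $L^2(\Omega)$. The most general extension we know of is
\cite[Theorems 1.8 and 1.10]{MRV}. It gives a phase transition for subsets of quasi-Banach
spaces under two assumptions. First, $\cS$ must contain $\sum_n x_n/(Cn^{\alpha})$ whenever all
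$x_n\in\cS$, for some fixed $C,\alpha>0$; this holds for compact convex sets. Second, the
covering numbers must be so regular that $\log\log N(\cS,\eps)/\log(1/\eps)$ has a positive
finite limit. In both papers the lower bounds concern exponents $s>s^*$ only.

\subsection{Our contributions}

\subsubsection{Phase transition}

We first formalize what a codec may be asked to achieve.

\begin{defn}\label{def:target}
A \emph{target} is a sequence $\Phi=(\phi_n)_{n\in\N}$ of nonincreasing functions
$\phi_n:\N\to(0,\infty)$ with the following property. For each $n$ there is $a_n>0$ such that,
for every $b>0$,
\begin{equation}\label{eq:target}
  \phi_n(R)+R^{-a_n}\le\phi_{n+1}\bigl(R+\lceil b\log R\rceil\bigr)
  \qquad\text{for all large }R.
\end{equation}
The signals on which a codec $\cC$ meets $\Phi$ \emph{eventually}, respectively
\emph{infinitely often}, form the sets
\begin{align*}
  \cA^{\ev}_\Phi(\cC)&:=\{x\in\cS:\ \exists\,n:\ \cE_R(x)\le\phi_n(R)\text{ for all large }R\},\\
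  \cA^{\io}_\Phi(\cC)&:=\{x\in\cS:\ \exists\,n:\ \cE_R(x)\le\phi_n(R)\text{ for infinitely many }R\}.
\end{align*}
\end{defn}

For $s,\kappa>0$ and $0<\beta<1$, the following are targets.
\begin{center}
\begin{tabular}{ll}
$\phi_n(R)$ & meaning of $x\in\cA^{\ev}_\Phi(\cC)$\\ \hline
$R^{-s-1/n}$ & $\cE_R(x)=O(R^{-s'})$ for some $s'>s$\\
$(1-2^{-n})\,\kappa R^{-s}$ & $\limsup_R R^s\cE_R(x)<\kappa$\\
$\kappa R^{-s}+nR^{-s-\beta}$ & $\cE_R(x)\le\kappa R^{-s}+O(R^{-s-\beta})$
\end{tabular}
\end{center}

A signal class is \emph{analytic} if it is a continuous image of $\N^\N$. This includes all
nonempty Borel subsets of complete separable metric spaces. Our main result is the following
zero--one law.

\begin{thm}\label{thm:law}
Let $\cS$ be an analytic signal class with $s^*>0$, let $\Phi$ be a target, and let
$\bullet\in\{\ev,\io\}$. Then exactly one of the following holds.
\begin{enumerate}
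\item[(a)] Some codec $\cC$ satisfies $\cA^\bullet_\Phi(\cC)=\cS$.
\item[(b)] There is a Borel probability measure $\PP$ on $\cS$ such that
  $\cA^\bullet_\Phi(\cC)$ is a null set for every codec $\cC$.
\end{enumerate}
If $\bullet=\io$, the measure in (b) can be chosen so that, for each $n$,
\begin{equation}\label{eq:smallball}
  \sup_{y\in X}\PP\bigl(\cB(y,\phi_n(R))\bigr)\le R^{-2}\,2^{-R}\qquad\text{for all large }R.
\end{equation}
\end{thm}

\begin{proof}
The alternatives exclude each other. Propositions~\ref{prop:ev} and \ref{prop:io} show that one
of them holds.
\end{proof}

The logarithmic shift in \eqref{eq:target} is needed: the theorem becomes false if ``for every
$b>0$'' is weakened to ``for some $b>0$''; see Appendix~\ref{app:sharp}. Taking the first target
in the table, we obtain necessary and sufficient conditions for the conclusions of \cite{GKV}.

\begin{thm}\label{thm:char}
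Let $\cS$ be an analytic signal class with $0<s^*<\infty$.
\begin{enumerate}
\item[(i)] Some measure on $\cS$ exhibits a phase transition if and only if $\cS$ is not a
  countable union of sets $A_i$ with $s^*(A_i)>s^*$.
\item[(ii)] There is a critical measure on $\cS$ if and only if for every codec some $x\in\cS$
  satisfies $\cE_R(x)\ge R^{-s^*-o(1)}$ as $R\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
See Section~\ref{sub:char}.
\end{proof}

One need not know $s^*$ in order to obtain a phase transition. Call a map $T$ between Banach
spaces \emph{entire} if $T(y)=\sum_{m\ge0}T_m(y,\dots,y)$ with bounded $m$-linear maps $T_m$
such that $\|T_m\|^{1/m}\to0$. Examples are continuous polynomials, the map $f\mapsto e^f$ on
$C(\overline\Omega)$, and, by the Dyson series, the map from a bounded potential to the solution
of the Schr\"odinger equation at a fixed time.

\begin{cor}\label{cor:entire}
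Let $\cS=T(Y)$, where $T$ is entire and $Y$ is closed, bounded, convex and separable.
If $0<s^*<\infty$, then some measure on $\cS$ exhibits a phase transition. If $\cS$ is itself
compact and convex, such measures form a comeager subset of the space of all Borel probability
measures on $\cS$.
\end{cor}

\begin{proof}
See Section~\ref{sec:examples}.
\end{proof}

\subsubsection{Sharp thresholds at the critical exponent}

We return to the classes of \cite{GKV}. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain
and $X=L^2(\Omega)$. The Besov quasi-norm is the Fourier-analytic one; see
Section~\ref{sub:besov}.

\begin{thm}\label{thm:besov}
Let $p\in(0,\infty]$ and $\tau>d(\frac1p-\frac12)_+$, let $\cS$ be the unit ball of
$B^\tau_{p,\infty}(\Omega)$, and let
\[
  \kappa:=\limsup_{R\to\infty}R^{\tau/d}\,\delta_R(\cS)\in(0,\infty)
\]
be its minimax constant. Then a comeager set of Borel probability measures $\PP$ on $\cS$ has
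the following property: for every codec,
\[
  \limsup_{R\to\infty}R^{\tau/d}\,\cE_R(f)\ge\kappa\qquad\text{for $\PP$-almost every }f.
\]
\end{thm}

\begin{proof}
See Section~\ref{sub:besov}.
\end{proof}

Thus an error $cR^{-\tau/d}$ is eventually achievable for all signals if $c>\kappa$, and for
almost none if $c<\kappa$. Among the classes of \cite{GKV}, these are the only ones with this
behaviour. For Besov balls with $q<\infty$ and for Sobolev balls, one codec has
$\cE_R(f)=o(R^{-s^*})$ for every $f$; see Lemmas~\ref{lem:codec} and \ref{lem:embed}.

For Sobolev balls, we determine how large an error can be forced at all large code-lengths.
The lower bound is not limited to finite codebooks. The \emph{pseudo-dimension} $\Pdim M$ of a
set $M$ of real functions is the supremum of all $n$ for which there are points $x_i$ and reals
$t_i$ such that $(\mathbf 1_{g(x_i)>t_i})_{i\le n}$ takes all $2^n$ values as $g$ ranges over
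$M$. A set of at most $2^R$ functions has $\Pdim M\le R$.

\begin{thm}\label{thm:sobolev}
Let $p\in[1,\infty]$ and $k\in\N$ with $k>d(\frac1p-\frac12)_+$, let $\cS$ be the unit ball of
$W^{k,p}(\Omega)$, and let $\lambda:\N\to(0,\infty)$ be nonincreasing.
\begin{enumerate}
\item[(i)] If $\sum_R\lambda(R)^2/R<\infty$, there are a Borel probability measure $\PP$ on
  $\cS$ and $c>0$ such that
  \[
    \PP\bigl(\{f:\dist_{L^2}(f,M)\le c\,\lambda(R)R^{-k/d}\}\bigr)\le2^{-R}
  \]
  for all $R\in\N$ and all sets $M$ of measurable functions on $\Omega$ with $\Pdim M\le R$.
  In particular, every codec satisfies $\liminf_R R^{k/d}\cE_R(f)/\lambda(R)>0$ almost surely.
\item[(ii)] If $\sum_R\lambda(R)^2/R=\infty$, there is a codec, independent of $\lambda$, with
  $\liminf_R R^{k/d}\cE_R(f)/\lambda(R)=0$ for every $f\in\cS$.
\end{enumerate}
\end{thm}

\begin{proof}
See Sections~\ref{sub:upper} and \ref{sub:measure}.
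\end{proof}

The threshold therefore lies at $R^{-k/d}(\log R)^{-1/2}$ for every $p$, including $p=1$ and
$p=\infty$.

\subsubsection{Lower bounds for neural network approximation}

The network bounds of \cite{GKV} require quantized weights. Theorem~\ref{thm:sobolev} allows us
to drop this requirement. Let $\mathcal{NN}_W$ be the set of functions on $\Omega$ computed by
feedforward ReLU networks of any depth with at most $W$ nonzero weights and biases, which may be
arbitrary real numbers.

\begin{cor}\label{cor:nn}
For $\cS$ as in Theorem~\ref{thm:sobolev}, there are a critical measure $\PP$ and $c>0$ such that
$\PP$-almost every $f$ satisfies
\[
  \dist_{L^2}(f,\mathcal{NN}_W)\ge\frac{c\,W^{-2k/d}}{\sqrt{\log W}\,\log\log W}
  \qquad\text{for all large }W.
\]
\end{cor}

\begin{proof}
See Appendix~\ref{app:nn}.
\end{proof}

For $\Omega=(0,1)^d$, every $f\in\cS$ has $\dist_{L^2}(f,\mathcal{NN}_W)=O(W^{-2k/d})$ by
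\cite{Sie}; see also \cite{YZ}. This doubled exponent is thus optimal for almost every function.

\begin{rem}
We do not compute the constant $\kappa$ in Theorem~\ref{thm:besov}, and we do not determine the
best constant when $\limsup$ is replaced by $\liminf$ there. The logarithmic factor in
Corollary~\ref{cor:nn} is not claimed to be optimal.
\end{rem}

\subsection{Related literature}

The closest works are \cite{GKV} and \cite{MRV}. The former builds on the product measure of
Maiorov, Meir and Ratsaby \cite{MMR}. Hausdorff and packing dimensions adapted to
infinite-dimensional sets were developed by Kloeckner \cite{Klo} and Helfter \cite{Hel}; they,
too, concern exponents.

The two modes of Theorem~\ref{thm:law} are counterparts of classical results in geometric
measure theory. The mode $\ev$ corresponds to packing measures (Joyce and Preiss \cite{JP}), and
the mode $\io$ to Frostman's lemma (Howroyd \cite{How}). For Euclidean duality principles see
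Cutler \cite{Cut}, and for changes of gauge function see Rogers \cite{Rog}. In general metric
spaces, passing from packings or weighted covers to ordinary covers in the classical way costs a
constant factor in the radius. That would destroy statements such as Theorem~\ref{thm:besov}.
We pay $O(\log R)$ bits instead, using the greedy comparison of fractional and integral covers
due to Lov\'asz \cite{Lov75}; see also \cite{AS}.

Several other ideas are borrowed. Section~\ref{sub:ev} uses the standard removal of small open
sets, as in \cite{JP,Sol}, and a category argument of the kind known for typical measures
\cite{MyR}. Section~\ref{sub:io} combines Howroyd's weighted covers with the scheme of Choquet's
capacitability theorem. We work modulo the sets on which some codec succeeds, which makes the
required continuity of the capacity elementary. Appendix~\ref{app:sharp} is modelled on the
example of Davies and Rogers \cite{DR}. Lemma~\ref{lem:codec} is a routine interpolation
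argument; constructive encoders for Besov balls are given in \cite{CDDD}. The clipping argument
for classes of finite pseudo-dimension in Section~\ref{sub:measure} is due to Maiorov and Ratsaby
\cite{MR}, who used it for worst-case bounds.

\subsection{Outline}

Section~\ref{sec:general} proves the zero--one law and Theorem~\ref{thm:char}.
Section~\ref{sec:spaces} treats Besov and Sobolev balls, and Section~\ref{sec:examples} treats
nonconvex classes. The appendices contain the application to networks and the example showing
that \eqref{eq:target} cannot be relaxed.

\subsection{Notation}

We write $\log=\log_2$. The closed ball in $X$ is $\cB(y,\eps)$, and $N(A,\eps)$ is the least
number of such balls, with arbitrary centres in $X$, that cover $A$. For a measure on $\cS$,
the measure of a ball means that of its intersection with $\cS$. A \emph{null set} is a set of
outer measure zero, so codecs need not be measurable. The space $\mathcal P(Y)$ of Borel
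probability measures on $Y$ carries the weak topology; it is Polish if $Y$ is. The push-forward
of $\mu$ under $\pi$ is $\pi_*\mu$. Function spaces consist of real-valued functions.

\section{General results on phase transitions in metric spaces}\label{sec:general}

Throughout this section, $\cS$ is a signal class with $s^*>0$ and $\Phi$ is a target. Put
\[
  \phi_n'(R):=\phi_n(R)+\tfrac12R^{-a_n},\qquad \phi_n''(R):=\phi_n(R)+R^{-a_n}.
\]
For $b>0$ and $R\ge2$, let $I_b(R)$ be the set of integers in $[R+b\log R,\,R+(b+1)\log R]$.
It is nonempty, and $\bigcup_{R\ge R_0}I_b(R)$ contains all large integers, for every $R_0$.
By \eqref{eq:target} and monotonicity,
\begin{equation}\label{eq:shift}
  \phi_n''(R)\le\phi_{n+1}(R')\qquad\text{for all large $R$ and all }R'\in I_b(R).
\end{equation}

\subsection{Two covering lemmas}

The first lemma turns a large covering number into a well-spread measure, with only a
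polynomially small loss in the radius.

\begin{lem}\label{lem:greedy}
For each $n$ there is $b_n>0$ such that, for all $R\ge2$, every nonempty $A\subset\cS$ carries a
finitely supported probability measure $\mu$ with
\[
  \mu\bigl(\cB(y,\phi_n'(R))\bigr)\le\frac{R^{b_n}}{N(A,\phi_n''(R))}\qquad\forall\,y\in X.
\]
\end{lem}

\begin{proof}
Let $r:=\frac12R^{-a_n}$. Choose $A_0\subset A$ with $|A_0|\le N(\cS,r/2)$ such that every point
of $A$ is within $r$ of $A_0$. Since $s^*>0$, the quantity $\ln N(\cS,\eps)$ grows at most
polynomially in $1/\eps$. Hence $1+\ln|A_0|\le R^{b_n}$, with $b_n$ independent of $A$ and $R$.
Set
\[
  t:=\min_{\emptyset\ne A_1\subset A_0}\ \max_{y\in X}\
  \frac{|A_1\cap\cB(y,\phi_n'(R))|}{|A_1|}\in(0,1].
\]
Cover $A_0$ greedily by balls of radius $\phi_n'(R)$. After $m$ steps, at most $|A_0|e^{-tm}$
points remain. Enlarging the balls by $r$ gives
\[
  N(A,\phi_n''(R))\le1+t^{-1}\ln|A_0|\le t^{-1}R^{b_n}.
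\]
Take for $\mu$ the uniform distribution on a set $A_1$ attaining the minimum.
\end{proof}

The second lemma combines countably many slightly oversized codebooks into one codec.

\begin{lem}\label{lem:merge}
For $i\in\N$ let $n_i\in\N$ and $\beta_i>0$, and let $C_{i,R}\subset X$ satisfy
$|C_{i,R}|\le R^{\beta_i}2^R$ for $R\ge2$. There is a codec $\cC$ with the following property.
If $x\in\cS$ and, for some $i$,
\[
  \dist(x,C_{i,R})\le\phi_{n_i}''(R)
\]
holds for all large $R$, then $x\in\cA^{\ev}_\Phi(\cC)$. If it holds for infinitely many $R$,
then $x\in\cA^{\io}_\Phi(\cC)$.
\end{lem}

\begin{proof}
For $R'\in\N$, the union of all $C_{i,R}$ with $|C_{i,R}|\le2^{R'}/(4i^2R^2)$ has at most
$2^{R'}$ elements. Choose $D_{R'}$ with range containing this union, and let $E_{R'}$ select a
nearest point of the range. For each $i$ there is $b$ such that $C_{i,R}\subset\range D_{R'}$
whenever $R\ge2$ and $R'\in I_b(R)$. Both claims now follow from \eqref{eq:shift}.
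\end{proof}

\subsection{Targets that are met eventually}\label{sub:ev}

Call $A\subset\cS$ \emph{small} if there is $n$ with $\delta_R(A)\le\phi_n(R)$ for all large $R$.
By \eqref{eq:shift}, a set $A$ that is not small satisfies, for all $n$ and $b$,
\begin{equation}\label{eq:notsmall}
  N(A,\phi_n''(R))>R^b2^R\qquad\text{for infinitely many }R.
\end{equation}

\begin{prop}\label{prop:generic}
Let $Y$ be a nonempty Polish space and let $\pi:Y\to\cS$ be continuous. Assume that no nonempty
open set $U\subset Y$ has a small image $\pi(U)$. Then, for a comeager set of
$\mu\in\mathcal P(Y)$, the set $\cA^{\ev}_\Phi(\cC)$ is $\pi_*\mu$-null for every codec $\cC$.
\end{prop}

\begin{proof}
For $n\ge1$ and $m\ge2$, consider the relatively closed sets
\[
  F_{n,m}(\cC):=\{x\in\cS:\dist(x,\range D_R)\le\phi_n(R)\text{ for all }R\ge m\}.
\]
They increase with $m$, and their union contains $\cA^{\ev}_\Phi(\cC)$. Let $G_{n,m}$ be the set
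of $\mu\in\mathcal P(Y)$ with $\pi_*\mu(F_{n,m}(\cC))\le2/m$ for every $\cC$. Every measure in
$\bigcap_{n,m}G_{n,m}$ has the required property. It thus suffices to show that $G_{n,m}$ has
dense interior.

Finitely supported measures are dense in $\mathcal P(Y)$. Let $\sum_it_i\delta_{y_i}$ be one,
and let $U_i$ be arbitrarily small open neighbourhoods of the points $y_i$. Apply
\eqref{eq:notsmall} to $\pi(U_i)$ with $b=b_n+1$, and then Lemma~\ref{lem:greedy}. After lifting
the atoms to $U_i$, we obtain $R_i\ge m$ and probability measures $\mu_i$ on $U_i$ with
\[
  \pi_*\mu_i\bigl(\cB(y,\phi_n'(R_i))\bigr)\le2^{-R_i}/m\qquad\forall\,y\in X.
\]
The measure $\mu:=\sum_it_i\mu_i$ is as close to $\sum_it_i\delta_{y_i}$ as we wish.

Put $r:=\min\{1/m,\min_i\frac12R_i^{-a_n}\}$. For every codec and every $i$, the
$r$-neighbourhood of $F_{n,m}(\cC)$ is covered by $2^{R_i}$ balls of radius $\phi_n'(R_i)$.
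Its $\pi_*\mu$-measure is therefore at most $1/m$. Consequently $G_{n,m}$ contains all $\mu'$ for
which $\pi_*\mu'$ has Prokhorov distance less than $r$ from $\pi_*\mu$. These $\mu'$ form an open
neighbourhood of $\mu$.
\end{proof}

\begin{prop}\label{prop:ev}
Some codec satisfies $\cA^{\ev}_\Phi(\cC)=\cS$ if and only if $\cS$ is a countable union of small
sets. If this fails and $\cS$ is analytic, then Theorem~\ref{thm:law}(b) holds for $\bullet=\ev$.
\end{prop}

\begin{proof}
If $\cA^{\ev}_\Phi(\cC)=\cS$, then $\cS$ is the union of the small sets $F_{n,m}(\cC)$.
Conversely, let $\cS=\bigcup_iA_i$ with $A_i$ small. There are $n_i$ with
$N(A_i,\phi_{n_i}''(R))\le2^R$ for large $R$, so Lemma~\ref{lem:merge} applies to the centres of
minimal coverings.

Now suppose that $\cS$ is not such a union, and let $\pi:\N^\N\to\cS$ be a continuous surjection.
Let $V$ be the union of all open sets whose image is a countable union of small sets. By second
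countability, $\pi(V)$ is also a countable union of small sets. Hence $Y:=\N^\N\setminus V$ is
closed and nonempty. If $U$ is open and $\pi(U\cap Y)$ is small, then
$\pi(U)\subset\pi(U\cap Y)\cup\pi(V)$ shows that $U\subset V$, so $U\cap Y=\emptyset$.
Thus Proposition~\ref{prop:generic} applies to $\pi|_Y$, and Baire's theorem provides the measure.
\end{proof}

\subsection{Targets that are met infinitely often}\label{sub:io}

Here the measure has to be well spread at all large code-lengths at once. We obtain it by duality.

\begin{prop}\label{prop:io}
Let $\cS$ be analytic, and assume that $\cA^{\io}_\Phi(\cC)\ne\cS$ for every codec. Then some
Borel probability measure on $\cS$ satisfies \eqref{eq:smallball}. For this measure, every set
$\cA^{\io}_\Phi(\cC)$ is null.
\end{prop}

\begin{proof}
Call a set \emph{negligible} if it is contained in $\cA^{\io}_\Phi(\cC)$ for some codec $\cC$.
By Lemma~\ref{lem:merge}, countable unions of negligible sets are negligible. By assumption,
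$\cS$ is not negligible. Below, $R$ ranges over the integers $R\ge2$.

\medskip\noindent\textbf{Step 1} \emph{(Weights).}
For all $n$ and $R$ there is a finite family $\cF_{n,R}$ of open balls of radius $\phi_n'(R)$ such
that each set $\cS\cap\cB(y,\phi_n(R))$ lies in one of them. Indeed, partition $\cS$ into finitely
many cells of diameter at most $\frac14R^{-a_n}$, and classify the centres $y\in X$ by the
collection of cells that $\cB(y,\phi_n(R))$ meets. One centre from each class suffices.

An \emph{$(n,R)$-weight} is a vector $v\in[0,\infty)^{\cF_{n,R}}$. We write $|v|:=\sum_Bv_B$ and
$v(x):=\sum_{B\ni x}v_B$. Fix $n$, and let $v_R$ be $(n,R)$-weights with $|v_R|=O(R2^R)$.
We claim that
\begin{equation}\label{eq:round}
  \Bigl\{x\in\cS:\sum_Rv_R(x)=\infty\Bigr\}\quad\text{is negligible.}
\end{equation}
Each point of this set lies in infinitely many of the sets $A_R:=\{x\in\cS:v_R(x)\ge R^{-2}\}$.
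If $A_R\neq\emptyset$, integrate $v_R$ against the measure that Lemma~\ref{lem:greedy} provides on
$A_R$. This gives $N(A_R,\phi_n''(R))\le R^{b_n+2}|v_R|$. Now Lemma~\ref{lem:merge} proves
\eqref{eq:round}.

\medskip\noindent\textbf{Step 2} \emph{(A capacity).}
Let $\nu:\N\to\N$ be bounded. A \emph{$\nu$-cover} of $A\subset\cS$ is a sequence $w=(w_R)_R$ of
$(\nu(R),R)$-weights such that $\sum_Rw_R(x)\ge1$ for all $x\in A$ outside a negligible set.
Its \emph{cost} is $\sum_R2^{-R}|w_R|$. Let $\gamma_\nu(A)$ be the infimum of these costs.

Suppose that the sets $A_j$ increase to $A$, and that the functions $\nu_j$ are uniformly bounded
and converge pointwise to $\nu$. We claim:
\begin{equation}\label{eq:fatou}
  \text{if }\ \ell:=\liminf_j\gamma_{\nu_j}(A_j)<\infty,\ \text{ then $A$ has a $\nu$-cover of cost
  at most }\ell.
\end{equation}
After passing to a subsequence, choose $\nu_j$-covers $w^j$ of $A_j$ whose costs tend to $\ell$
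and do not exceed $\ell+1$. For fixed $R$ we have $\nu_j(R)=\nu(R)$ for large $j$, and
$|w^j_R|\le(\ell+1)2^R$. By a diagonal argument we may assume that $w^j_R\to w_R$ for every $R$.
By Fatou's lemma, $w$ has cost at most $\ell$. Passing to a further subsequence and relabelling,
we may also assume that
\[
  \sum_{R<j}w_R^j(x)\le\sum_{R<j}w_R(x)+\frac1j\qquad\forall\,x\in\cS.
\]
For each of the finitely many values $n$ taken by the $\nu_j$, apply \eqref{eq:round} to
$v_R:=\sum_{j\le R,\ \nu_j(R)=n}w^j_R$. We find that $\sum_R\sum_{j\le R}w^j_R(x)<\infty$ outside
a negligible set. For such $x$, it follows that $\sum_{R\ge j}w^j_R(x)\to0$ as $j\to\infty$.
Hence, for $x\in A$ outside a negligible set,
\[
  1\le\liminf_j\sum_Rw^j_R(x)\le\sum_Rw_R(x).
\]
This proves \eqref{eq:fatou}.

\medskip\noindent\textbf{Step 3} \emph{(Passing to a compact set and to all $n$).}
Let $\nu^0\equiv1$. If $\gamma_{\nu^0}(\cS)$ were zero, then by \eqref{eq:fatou} the zero sequence
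would be a cover of $\cS$, and $\cS$ would be negligible. So we can fix
$c\in(0,\gamma_{\nu^0}(\cS))$.

Let $\pi:\N^\N\to\cS$ be a continuous surjection, $Y_0:=\N^\N$ and $j_0:=1$. We choose integers
$j_1<j_2<\cdots$ larger than $j_0$ and set
\[
  Y_i:=\{y\in Y_{i-1}:y_i\le j_i\},\qquad\nu^i:=\nu^{i-1}+\mathbf 1_{[j_i,\infty)}.
\]
By \eqref{eq:fatou} and induction, every sufficiently large choice of $j_i$ ensures that
\begin{equation}\label{eq:cap}
  \gamma_{\nu^i}(\pi(Y_i))>c.
\end{equation}
We also take $j_i$ so large that $\phi_i(R)\le\phi_{i+1}(R)$ for $R\ge j_i$. The limit
$\nu:=\lim_i\nu^i$ satisfies $\nu(R)=\nu^i(R)$ for $R\le i$, and $\nu(R)\to\infty$. Moreover,
$\phi_n(R)\le\phi_{\nu(R)}(R)$ whenever $n\le\nu(R)$.

\medskip\noindent\textbf{Step 4} \emph{(Completing the proof).}
For each $i\ge2$ there is a finitely supported probability measure $\mu_i$ on $Y_i$ with
\begin{equation}\label{eq:lp}
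  \mu_i(\pi^{-1}(B))\le2^{-R}/c\qquad\text{for all }R\le i\text{ and }B\in\cF_{\nu(R),R}.
\end{equation}
To see this, consider the game in which one player picks $y\in Y_i$, the other picks a pair
$(R,B)$ as in \eqref{eq:lp}, and the payoff is $2^R\mathbf 1_B(\pi(y))$. Only finitely many payoff
vectors occur. If \eqref{eq:lp} could not be achieved, the minimax theorem would give a probability
vector $(t_{R,B})$ with $\sum t_{R,B}2^R\mathbf 1_B\ge1/c$ on $\pi(Y_i)$. The weights
$c\,2^Rt_{R,B}$ would then form a $\nu^i$-cover of cost $c$, contradicting \eqref{eq:cap}.

In the usual metric of $\N^\N$, each point of $Y_i$ is within $2^{-i}$ of the compact set
$\prod_l\{1,\dots,j_l\}$. Hence a subsequence of $(\mu_i)$ converges weakly to a probability
measure $\mu$. Since the sets $\pi^{-1}(B)$ are open, $\mu$ satisfies \eqref{eq:lp} for all $R$.
By Step~1, the measure $\PP:=\pi_*\mu$ thus satisfies
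\[
  \PP\bigl(\cB(y,\phi_{n+1}(R'))\bigr)\le2^{-R'}/c\qquad\text{for all $y\in X$, if }\nu(R')\ge n+1.
\]
Taking $R'\in I_3(R)$ and using \eqref{eq:shift} yields \eqref{eq:smallball}. Finally, for any
codec, $\{x:\cE_R(x)\le\phi_n(R)\}$ lies in a union of $2^R$ balls of radius $\phi_n(R)$. For large
$R$ this union has measure at most $R^{-2}$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}\label{sub:char}

Use the target $\phi_n(R)=R^{-s^*-1/n}$. A set $A$ is then small if and only if $s^*(A)>s^*$, and
$\cA^{\ev}_\Phi(\cC)$ consists of the signals that $\cC$ compresses at some rate above $s^*$.
Thus (i) follows from Proposition~\ref{prop:ev}.

The condition in (ii) says that $\cA^{\io}_\Phi(\cC)\ne\cS$ for all $\cC$. If it holds, let $\PP$
satisfy \eqref{eq:smallball}. Given $s>s^*$, choose $n$ with $s^*+1/n\le s$, and for small $\eps$
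put $R:=\lfloor\eps^{-1/s}\rfloor$. Then $\eps\le\phi_n(R)$, so $\PP(\cB(y,\eps))\le2^{-R}$ for
all $y$. Hence $\PP$ is critical.

Conversely, let $\PP$ be critical, and given $n$, fix $s\in(s^*,s^*+1/n)$. For large $R$, the set
$\{\cE_R\le\phi_n(R)\}$ has outer measure at most $2^{R-cR^{(s^*+1/n)/s}}$. These bounds are
summable in $R$, so $\cA^{\io}_\Phi(\cC)$ is null and differs from $\cS$. \qed

\section{Proof of the sharp thresholds in $L^2(\Omega)$}\label{sec:spaces}

\subsection{Besov balls with $q=\infty$}\label{sub:besov}

Fix a smooth, real, even function $\chi_0$ that equals $1$ for $|\xi|\le1$ and $0$ for
$|\xi|\ge3/2$. Put $\chi_j(\xi):=\chi_0(2^{-j}\xi)-\chi_0(2^{1-j}\xi)$ for $j\ge1$, and let
$\Delta_j$ be the Fourier multiplier with symbol $\chi_j$. As in \cite{GKV},
\[
  \|f\|_{B^\tau_{p,q}(\R^d)}:=\bigl\|(2^{j\tau}\|\Delta_jf\|_{L^p})_{j\ge0}\bigr\|_{\ell^q},
\]
and the quasi-norm on $\Omega$ is the infimum over all extensions. We use two known facts.
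\begin{itemize}
\item If $\tau>d(\frac1p-\frac12)_+$, the unit ball of $B^\tau_{p,q}(\Omega)$ is compact in
  $L^2(\Omega)$ and satisfies
  \begin{equation}\label{eq:entropy}
    \delta_R\asymp R^{-\tau/d};
  \end{equation}
  see \cite[Theorem 4.1]{GKV} and \cite[Theorem 1.97]{T3}.
\item For $0<p\le\infty$ and $|i-j|\le1$, we have
  $\|\Delta_i\Delta_jf\|_{L^p}\le C\|\Delta_jf\|_{L^p}$ with $C$ independent of $i,j,f$;
  see \cite[Section 1.5]{T1}.
\end{itemize}
For an eventually constant sequence $\zeta=(\zeta_j)\subset[0,1]$, put
$T_\zeta f:=\sum_j\zeta_j\Delta_jf$. Since $\Delta_i\Delta_j=0$ for $|i-j|\ge2$, we have
$\Delta_jT_\zeta f=\zeta_j\Delta_jf+\sum_{|i-j|=1}(\zeta_i-\zeta_j)\Delta_i\Delta_jf$.
With $u:=\min\{1,p\}$ this gives
\begin{equation}\label{eq:mult}
  \|\Delta_jT_\zeta f\|_{L^p}\le
  \bigl(1+2C^u\sup_i|\zeta_{i+1}-\zeta_i|^u\bigr)^{1/u}\,\|\Delta_jf\|_{L^p}.
\end{equation}
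Here and in Section~\ref{sub:upper}, we fix $\sigma>0$ with $\tau-\sigma>d(\frac1p-\frac12)_+$.

\begin{lem}\label{lem:local}
In the setting of Theorem~\ref{thm:besov}, every nonempty relatively $L^2$-open set $U\subset\cS$
satisfies $\limsup_RR^{\tau/d}\delta_R(U)=\kappa$.
\end{lem}

\begin{proof}
Fix $t\in(0,1)$. Extend each $f\in t\cS$ to $\R^d$ with quasi-norm at most $(1+t)/2$. By slightly
shrinking an element of $U$, we find $f_0\in U$ with an extension of quasi-norm less than $1$.
We use the same letters for the extensions.

For $J\in\N$, let $\zeta_j=1$ for $j\le J$ and $\zeta_j=0$ for $j\ge2J$. Let $\zeta_j'=0$ for
$j\le3J$ and $\zeta'_j=1$ for $j\ge4J$. Interpolate both sequences linearly, and set
\[
  \tilde f:=T_\zeta f_0+T_{\zeta'}f\qquad(f\in t\cS).
\]
Each $\Delta_j$ annihilates at least one of the two summands. Since $q=\infty$, estimate
\eqref{eq:mult} shows that $\|\tilde f\|_{B^\tau_{p,\infty}}\le1$ for all $f$, once $J$ is large.
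Moreover, $\Delta_j(\tilde f-f_0)=0$ for $j<J$. Hence
\[
  \|\tilde f-f_0\|_{L^2(\Omega)}\lesssim\|\tilde f-f_0\|_{B^{\tau-\sigma}_{p,\infty}}
  \lesssim2^{-J\sigma},
\]
uniformly in $f$. We can therefore fix $J$ such that $\tilde f|_\Omega\in U$ for all $f\in t\cS$.

Since $\Delta_j(f-\tilde f)=0$ for $j>4J$, the restrictions of the functions $f-\tilde f$ form a
bounded subset $E$ of $B^{\tau+1}_{p,\infty}(\Omega)$, and $t\cS\subset U+E$. With
$m:=\lceil R/\log R\rceil$, estimate \eqref{eq:entropy} yields
\[
  t\,\delta_R(\cS)\le\delta_{R-m}(U)+\delta_m(E)=\delta_{R-m}(U)+o(R^{-\tau/d}).
\]
Thus $\limsup_RR^{\tau/d}\delta_R(U)\ge t\kappa$. Now let $t\to1$. The reverse inequality is
trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:besov}]
By \eqref{eq:entropy} we have $0<\kappa<\infty$. For the target
$\phi_n(R)=(1-2^{-n})\kappa R^{-\tau/d}$, Lemma~\ref{lem:local} shows that no nonempty relatively
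open subset of the compact set $\cS$ is small. Apply Proposition~\ref{prop:generic} with $Y=\cS$
and $\pi=\mathrm{id}$.
\end{proof}

\subsection{A codec for Sobolev balls}\label{sub:upper}

\begin{lem}\label{lem:codec}
Let $0<p\le\infty$, $0<q<\infty$ and $\tau>d(\frac1p-\frac12)_+$. There are nonempty sets
$C_R\subset L^2(\Omega)$ with $|C_R|\le2^R$ such that, for every $f\in B^\tau_{p,q}(\Omega)$, the
numbers $e_R:=R^{\tau/d}\dist(f,C_R)$ satisfy $e_R\to0$ and $\sum_Re_R^q/R<\infty$.
\end{lem}

\begin{proof}
Put $C_R:=\{0\}$ for $R<10$. For $R\ge10$, define $J$ by $2^{Jd}\le R<2^{(J+1)d}$. Let $\cS_\pm$
be the unit balls of $B^{\tau\pm\sigma}_{p,\infty}(\Omega)$, and let
$K_J:=2^{J\sigma}\cS_++2^{-J\sigma}\cS_-$. Spend $\lfloor R/4\rfloor$ bits on each summand.
By \eqref{eq:entropy}, this gives a set $G_R$ of at most $2^{R/2}$ points that approximates $K_J$
to within $O(R^{-\tau/d})$. Put $C_R:=\bigcup_{|i|\le R}2^iG_R$, so that
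$|C_R|\le(2R+1)2^{R/2}\le2^R$.

Extend $f$ to an element of $B^\tau_{p,q}(\R^d)$, and set
$t_J:=\sup_j2^{-\sigma|j-J|}2^{j\tau}\|\Delta_jf\|_{L^p}$. Bounding the supremum of the $q$-th
powers by their sum shows that $\sum_Jt_J^q<\infty$. Split $f$ into $\sum_{j\le J}\Delta_jf$ and
the remainder. By \eqref{eq:mult}, we get $f|_\Omega\in C't_JK_J$ with $C'$ independent of $J$.
Since $K_J$ is star-shaped about $0$, we may round $\max\{C't_J,2^{-R}\}$ up to a power of two.
This gives $e_R\lesssim t_J+2^{-R}$ for large $R$, and both claims follow.
\end{proof}

\begin{lem}\label{lem:embed}
Let $1\le p\le\infty$ and $k>d(\frac1p-\frac12)_+$. Then
$W^{k,p}(\Omega)\subset B^k_{r,2}(\Omega)$ for some $r\in(0,2]$ with $k>d(\frac1r-\frac12)$.
\end{lem}

\begin{proof}
For $r\le2$, the Triebel--Lizorkin space $F^k_{r,2}(\R^d)$ is contained in $B^k_{r,2}(\R^d)$
\cite[Section 2.3.2]{T1}. By \cite[Chapter VI, Theorem 5]{Ste}, each $f\in W^{k,p}(\Omega)$ has a
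compactly supported extension in $W^{k,p}(\R^d)$. If $p>1$, take $r:=\min\{p,2\}$ and use
$W^{k,r}=F^k_{r,2}$ \cite[Section 2.5.6]{T1}.

If $p=1$, choose $r<1$ with $k>d(\frac1r-\frac12)$. Let $\eta\in C_c^\infty(\R^d)$ have integral
one, and put $\eta_t:=t^{-d}\eta(\cdot/t)$. For $|\alpha|\le k$, the function
$\sup_{0<t<1}|\eta_t*\partial^\alpha f|$ has compact support and is in weak $L^1$, by the
Hardy--Littlewood maximal theorem. It is therefore in $L^r$. This means that $\partial^\alpha f$
belongs to the local Hardy space $h^r=F^0_{r,2}$; see \cite{Gol} and \cite[Section 2.5.8]{T1}.
As this holds for all $|\alpha|\le k$, we obtain $f\in F^k_{r,2}$ by \cite[Section 2.3.8]{T1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}(ii)]
By the two lemmas, nearest-point encoding gives a codec with
$\sum_R(R^{k/d}\cE_R(f))^2/R<\infty$ for all $f\in\cS$. If
$\liminf_RR^{k/d}\cE_R(f)/\lambda(R)$ were positive for some $f$, then $\sum_R\lambda(R)^2/R$
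would converge.
\end{proof}

\subsection{Construction of the measure on Sobolev balls}\label{sub:measure}

We use a series of bumps with random signs. Square-summability of the amplitudes controls its
$k$-th derivatives at almost every point, but not uniformly. To include $p=\infty$, we stop the
series on every cube where a derivative becomes large.

We need Haussler's bound \cite[Corollary 3]{Hau}: a set of measurable $[0,1]$-valued functions of
pseudo-dimension at most $R$ has, for $0<\eps\le1$, an $\eps$-net of at most
$e(R+1)(2e/\eps)^R$ elements in $L^1$ of any probability measure. Recall also that the
pseudo-dimension does not increase under restriction, addition of a fixed function, or composition
with a nondecreasing function.

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}(i)]
It suffices to construct a random function supported in $[0,1]^d$, with
$\|\partial^\alpha f\|_{L^\infty(\R^d)}\le2$ for $|\alpha|\le k$, that satisfies the asserted bound
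for the distance in $L^1([0,1]^d)$. Indeed, we can then move it affinely into a cube in $\Omega$,
multiply it by a small constant so that it lies in $\cS$, and use H\"older's inequality.

\medskip\noindent\textbf{Step 1} \emph{(Constants).}
Fix $\psi\in C_c^\infty((0,1)^d)$ with $\|\psi\|_{L^1}=1$, and put
$K:=\max_{|\alpha|\le k+1}\|\partial^\alpha\psi\|_{L^\infty}\ge1$. By Haussler's bound there is
$C_1=C_1(K)$ with the following property. For all $h>0$, every set of measurable functions
$[0,1]^d\to[-2Kh,2Kh]$ of pseudo-dimension at most $R$ has an $(h/48)$-net in $L^1$ with at most
$2^{C_1R}$ elements. Set $C_2:=8(C_1+2)$, $L:=49$, and
\[
  \lambda_j:=\theta\,\lambda\bigl(\lceil L^{(j-1)d}/C_2\rceil\bigr),\qquad
  h_j:=\lambda_jL^{-jk}\qquad(j\ge1).
\]
The sequence $(\lambda_j)$ is nonincreasing, and it is square-summable by Cauchy condensation.
Choose $\theta>0$ so small that
\begin{equation}\label{eq:theta}
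  dK\lambda_1\le\tfrac12\qquad\text{and}\qquad4(k+1)^dK^2\sum_j\lambda_j^2\le\tfrac14.
\end{equation}

\medskip\noindent\textbf{Step 2} \emph{(The stopped series).}
Let $\cD_j$ be the partition of $[0,1)^d$ into the cubes $Q=x_Q+[0,L^{-j})^d$, and put
$\psi_Q(x):=\psi(L^j(x-x_Q))$. Let $(\xi_Q)$ be independent uniform signs, and define
\[
  u_j:=\sum_{i=1}^jh_i\sum_{Q\in\cD_i}\xi_Q\psi_Q,\qquad u_0:=0.
\]
Declare $[0,1)^d$ \emph{active}. For $j\ge1$, a cube $Q\in\cD_j$ is active if its parent is active
and $|\partial^\alpha u_{j-1}|\le1$ on $Q$ for all $|\alpha|\le k$. This depends only on the signs
of the levels below $j$. Let $f_j$ be defined like $u_j$, with the sum restricted to active cubes.

Given $x\in[0,1)^d$ and $j\ge1$, let $i\in\{1,\dots,j\}$ be the last level at which $x$ lies in an
active cube. Then $|\partial^\alpha f_j(x)|=|\partial^\alpha u_i(x)|\le1+K\lambda_i\le2$ for
$|\alpha|\le k$. The uniform limit $f:=\lim_jf_j$ inherits these bounds. Since $h_{i+1}\le h_i/L$,
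we also have
\begin{equation}\label{eq:tails}
  \|f-f_j\|_{L^1}\le h_j/48\qquad\text{and}\qquad\|f-f_{j-1}\|_{L^\infty}\le2Kh_j.
\end{equation}

\medskip\noindent\textbf{Step 3} \emph{(Many cubes stay active).}
For $|\alpha|\le k$, the oscillation of $\partial^\alpha u_{j-1}$ on a cube of $\cD_j$ is at most
$dL^{-j}\sum_{i<j}K\lambda_iL^i\le\frac12$. Suppose that $x$ lies in an inactive cube. Considering
the first such cube, we see that $\sup_j|\partial^\alpha u_j(x)|>\frac12$ for some $|\alpha|\le k$.

For fixed $x$, the increments of $\partial^\alpha u_j(x)$ are independent, centred and bounded by
$K\lambda_j$. By Kolmogorov's maximal inequality and \eqref{eq:theta}, the point $x$ lies in an
inactive cube with probability at most $\frac14$. Let $G$ be the event that the union of all
inactive cubes has volume at most $\frac12$. By Fubini's theorem and Markov's inequality, $G$ has
probability at least $\frac12$. On $G$, each $\cD_j$ contains at least $L^{jd}/2$ active cubes.
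We let $\PP$ be the law of $f$ conditioned on $G$.

\medskip\noindent\textbf{Step 4} \emph{(The probability bound).}
Let $\Pdim M\le R$, and let $j\ge1$ be minimal with $L^{jd}\ge C_2R$. Then $L^{(j-1)d}<C_2R$, and so
\begin{equation}\label{eq:hj}
  h_j\ge\theta L^{-k}C_2^{-k/d}\,\lambda(R)R^{-k/d}.
\end{equation}
Work with the original independent signs, and fix those of the levels below $j$. This determines
$f_{j-1}$ and the active cubes in $\cD_j$. Assume that their number $n$ is at least $L^{jd}/2$;
otherwise $G$ cannot occur.

Clip the functions $g-f_{j-1}$, $g\in M$, to the interval $[-2Kh_j,2Kh_j]$, and take a net for
the resulting set as in Step~1. By \eqref{eq:tails}, clipping does not increase the distance to
$f-f_{j-1}$. Hence $\dist_{L^1}(f,M)<h_j/48$ implies that $f_j-f_{j-1}$ is within
$3h_j/48=h_j/16$ of a point of the net.

If two choices of the $n$ active signs differ in $D$ places, the corresponding functions
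$f_j-f_{j-1}$ have $L^1$-distance $2Dh_jL^{-jd}$. If both are within $h_j/16$ of the same point,
then $D\le L^{jd}/16\le n/8$. By Hoeffding's inequality, each point of the net therefore accounts
for probability at most $e^{-9n/32}\le2^{-L^{jd}/8}$. Sum over the net, average over the earlier
signs, and divide by the probability of $G$. The result is
\[
  \PP\bigl(\dist_{L^1}(f,M)<h_j/48\bigr)\le2^{1+C_1R-L^{jd}/8}\le2^{-R}.
\]
Together with \eqref{eq:hj}, this is the asserted bound. The statement on codecs follows from the
Borel--Cantelli lemma, with $M$ consisting of representatives of the elements of $\range D_R$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Entire images of convex sets}

\begin{proof}[Proof of Corollary~\ref{cor:entire}]
We show that $s^*(T(U))\le s^*$ for every nonempty relatively open $U\subset Y$.
Proposition~\ref{prop:generic}, with $\pi=T$ and $\phi_n(R)=R^{-s^*-1/n}$, then gives the first
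claim. The second is the case $Y=\cS$ and $T=\mathrm{id}$.

Fix $y_0\in U$. Since $Y$ is bounded and convex, there is $t\in(0,1]$ such that, for all $y\in Y$
and $m\in\N$, the points $y_i:=y_0+\frac{it}{m}(y-y_0)$, $0\le i\le m$, lie in $U$. Lagrange
interpolation gives numbers $c_i=c_i(m,t)$ with $P(y)=\sum_ic_iP(y_i)$ for all polynomial maps $P$
of degree at most $m$, and
\[
  \sum_{i=0}^m|c_i|\le\sum_{i=0}^m\frac{(m/t)^m}{i!\,(m-i)!}\le A^m,\qquad A:=2e/t.
\]
Let $\Lambda>A$. As $T$ is entire, its Taylor polynomial of degree $m$ approximates it on $Y$ to
within $C_\Lambda\Lambda^{-m}$. Hence $\|T(y)-\sum_ic_iT(y_i)\|\le2C_\Lambda(A/\Lambda)^m$, and
therefore
\[
  N\bigl(\cS,(2C_\Lambda+1)(A/\Lambda)^m\bigr)\le N\bigl(T(U),\Lambda^{-m}\bigr)^{m+1}.
\]
For $0<s<s^*(T(U))$, the logarithm of the right-hand side is $O(m\Lambda^{m/s})$. It follows that
$s^*\ge s\,(1-\log A/\log\Lambda)$. Now let $\Lambda\to\infty$.
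\end{proof}

\subsection{A star-shaped class without a phase transition}

\begin{ex}
Let $\cS_n$ be the unit ball of $B^{1+1/n}_{2,2}(\Omega)$ and $\cS:=\bigcup_nn^{-1}\cS_n$.
This class is compact in $L^2(\Omega)$, symmetric and star-shaped. It lies in the unit ball of
$B^1_{2,2}(\Omega)$, and $s^*(n^{-1}\cS_n)=(1+1/n)/d$ by \eqref{eq:entropy}. Hence $s^*=1/d$, and
by Theorem~\ref{thm:char} no measure on $\cS$ exhibits a phase transition.
\end{ex}

\appendix

\section{Proof of the lower bound for neural networks}\label{app:nn}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
A hidden neuron whose bias and incoming weights all vanish outputs zero and can be deleted.
After this, at most $W$ hidden neurons remain. For fixed $d$, the set $\mathcal{NN}_W$ is thus
contained in the union of the classes of $2^{O(W^2)}$ architectures, each with $O(W)$ parameters
and $O(W)$ neurons.

A ReLU architecture with $P$ parameters and $U$ neurons has pseudo-dimension $O(PU)$ \cite{BHLM}.
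So each of our classes has pseudo-dimension at most some $V\asymp W^2$. If their union shatters
$n\ge V$ points, the Sauer--Shelah lemma gives $2^n\le2^{O(W^2)}(en/V)^V$, whence $n=O(W^2)$.
Therefore $\Pdim\mathcal{NN}_W\le CW^2$ for some $C=C(d)\in\N$.

Apply Theorem~\ref{thm:sobolev}(i) with $\lambda(R):=(\log(R+4))^{-1/2}(\log\log(R+4))^{-1}$ and
$R=CW^2$, followed by the Borel--Cantelli lemma. Taking $M$ to be a single function in the same
theorem shows that the measure is critical, since $s^*=k/d$ by \cite[Theorem 1.3]{GKV}.
\end{proof}

\section{Sharpness of the logarithmic shift}\label{app:sharp}

\begin{prop}
There are a compact set $\cS\subset\ell^\infty$ with $s^*>0$ and nonincreasing positive functions
$\phi_n$, each satisfying \eqref{eq:target} for some $b=b(n)>0$, such that neither alternative of
Theorem~\ref{thm:law} holds for $\bullet=\ev$.
\end{prop}

\begin{proof}
\textbf{Step 1} \emph{(The class).}
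For positive integers $m_1<m_2<\cdots$, put $n_j:=2^{m_j}$. Let $Y_j$ be the set of pairs $(u,A)$,
where $u\in\{0,1\}^{n_j}$ and $A$ is an $n_j$-element subset of $\{1,\dots,3n_j\}$. Choose the
$m_j$ recursively so that $j\prod_{i<j}|Y_i|\le2^{m_j/2}$. Give distinct points $(u,A),(u',A')$ of
$Y_j$ the distance $2/n_j$ if $u=u'$ and $A\cap A'\neq\emptyset$, and the distance $3/n_j$
otherwise.

Let $\cS:=\prod_jY_j$ with the supremum metric. It is compact, and we embed it isometrically into
$\ell^\infty$, where each set of diameter at most $2\eps$ lies in a ball of radius $\eps$. Since
$\prod_{i\le j}|Y_i|\le2^{5n_j}$, we have $\delta_R(\cS)\le3/n_{j+1}\le15/R$ for
$5n_j\le R<5n_{j+1}$. Thus $s^*\ge1$.

With $\theta_n:=1-2^{-n}$, define
\[
  \phi_n(R):=\frac{1+\theta_n/2}{n_j}\qquad\text{for }
  n_j+\theta_nm_j\le R<n_{j+1}+\theta_nm_{j+1},
\]
and $\phi_n(R):=2$ for the remaining small $R$. Then \eqref{eq:target} holds with $a_n=2$ for every
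$b<\theta_{n+1}-\theta_n$.

\medskip\noindent\textbf{Step 2} \emph{(Alternative (a) fails).}
Suppose that $\cA^{\ev}_\Phi(\cC)=\cS$. By Baire's theorem, one of the closed sets $F_{n,m}(\cC)$
has interior points. It then contains an isometric copy of $Y_j$ for all large $j$. Taking
$R=n_j+m_j$, we obtain a covering of $Y_j$ by $n_j2^{n_j}$ sets of diameter less than $3/n_j$.
In each of them, $u$ is constant and the sets $A$ intersect pairwise. By Lov\'asz's theorem on
Kneser graphs \cite{Lov78}, covering the $n_j$-element subsets of a $3n_j$-element set takes at
least $n_j+2$ pairwise intersecting families. So at least $(n_j+2)2^{n_j}$ sets are needed, a
contradiction.

\medskip\noindent\textbf{Step 3} \emph{(Alternative (b) fails).}
Let $\PP$ be any Borel probability measure on $\cS$, and write $x_j=(u_j,A_j)$. A fixed set $A_j$
misses $j$ independent uniform points of $\{1,\dots,3n_j\}$ with probability $(2/3)^j$. Hence there
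is a set $Z_j$ of at most $j$ points with $\PP(A_j\cap Z_j=\emptyset)\le(2/3)^j$.

Prescribing $x_1,\dots,x_{j-1}$, the word $u_j$, and an element of $Z_j$ that must belong to $A_j$
defines a set of diameter at most $2/n_j$. There are at most $2^{n_j+m_j/2}$ such sets. Enclose
each in a ball of radius $1/n_j$, and use the centres as the codebook for
$n_j+m_j/2\le R<n_{j+1}+m_{j+1}/2$. By the Borel--Cantelli lemma, almost every $x$ satisfies
$\cE_R(x)\le\phi_1(R)$ for all large $R$.
\end{proof}

\end{document}
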